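# An Elementary Proof of Near-Optimal Regret for Strongly Monotone Stochastic Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

Many stochastic optimization problems ask for a policy that adaptively probes $n$ independent random variables. When the distributions are unknown, they must be learned from the probed values. Hu and Ghuge (2026) and Zhuo and Nagarajan (2026) show that strongly monotone problems admit an oracle-efficient learner with expected regret $O(G\sqrt{nT}\log^{3/2}(2nT))$, where $T$ is the horizon and $G$ is the objective range. Both proofs import a chain rule for Hellinger distance and a Hellinger estimate for shaded distributions. We ask: *Can this bound be proved directly from Bernstein's inequality?*

We give such a proof. The key step is a short induction on the policy's decision tree, which takes the place of the chain rule. A Lipschitz confidence radius reduces the analysis of shading to one inequality and one integral. The proof gives an explicit constant. It covers arbitrary bounded marginals, randomized approximation oracles, both directions of monotonicity, and both maximization and minimization.

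**2020 Mathematics Subject Classification.** Primary 68W27; Secondary 68Q32, 90C15.

**Keywords.** Semi-Bandit Feedback, Strong Monotonicity, Stochastic Optimization, Regret Bounds

## 1 Introduction

Optimal stopping, Pandora's box and stochastic knapsack share a common form. A policy reveals independent random inputs one at a time, and uses what it has seen to decide what to reveal next. The classical algorithms for these problems take the distributions as input. A decision maker who lacks them has to estimate them from the values that earlier policies happened to reveal.

Agarwal, Ghuge and Nagarajan (2024) convert offline algorithms for monotone problems into learning algorithms for this setting, with regret linear in the number $n$ of inputs. Liu et al. (2025) reach $\widetilde O(\sqrt{nT})$ for Pandora's box and the prophet inequality. Hu and Ghuge (2026) and Zhuo and Nagarajan (2026) obtain that rate, which is optimal up to logarithms, for every strongly monotone problem. Their analyses depend on two outside results: the chain rule of Jayram (2009) for the Hellinger distance between dependent sequences, and the Hellinger estimate of Guo et al. (2021) for shaded distributions. This raises our question: *Are these tools needed, or does the theorem have a direct proof?*

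We give a direct proof, with the same hypotheses and the same power of the logarithm. The only outside result it uses, beyond basic calculus and probability, is Bernstein's inequality for a binomial random variable.

**Organization.** Sections 1.1–1.4 contain the model, an outline of the argument, two standard facts, and related work. Section 2 contains the whole proof. Section 3 closes with open questions.

### 1.1 Problem Setup

We use the model of Hu and Ghuge (2026).

**Stochastic optimization.** Item $i\in[n]$ has a value $X_i\sim D_i$ in $[0,1]$. The values are independent, with joint law $\mathbf D=\prod_iD_i$. A *policy* $\sigma$ is a measurable decision tree. Each internal node probes an item and branches on its value, and no item appears twice on a path. Each leaf carries a reward in $[r_{\min},r_{\max}]$, and we put $G:=r_{\max}-r_{\min}>0$.

For a product distribution $\mathbf P$, let $R(\sigma\mid\mathbf P)$ be the expected reward of $\sigma$, and let $\pi_i^{\mathbf P}(\sigma)$ be the probability that $\sigma$ probes item $i$. The maximum of $R(\sigma\mid\mathbf P)$ over a fixed class of feasible policies is $\mathrm{OPT}(\mathbf P)$. An *exact oracle* $\mathcal O$ maps each $\mathbf P$ to a feasible policy attaining this maximum. Approximate oracles and minimization are treated in Section 2.3.

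**The online semi-bandit setting.** The learner does not know $\mathbf D$. In round $t\in[T]$ it picks a feasible policy $\sigma^t$, runs it on a fresh draw from $\mathbf D$, and sees only the probed values. Its regret is

$$
\mathrm{Reg}(T):=\sum_{t=1}^T\bigl(\mathrm{OPT}(\mathbf D)-R(\sigma^t\mid\mathbf D)\bigr).
$$

### 1.2 Results and Techniques

Let $F_P$ be the CDF of $P$. We write $P\preceq Q$ when $F_P\ge F_Q$ everywhere, and $\mathbf P\preceq\mathbf Q$ when this holds in each coordinate.

**Definition 1.1 (Strong monotonicity).** A problem with oracle $\mathcal O$ is *strongly up-monotone* if, for all product distributions $\mathbf P\preceq\mathbf Q$,

$$
\mathrm{OPT}(\mathbf P)\le\mathrm{OPT}(\mathbf Q)
\qquad\text{and}\qquad
R(\mathcal O(\mathbf P)\mid\mathbf P)\le R(\mathcal O(\mathbf P)\mid\mathbf Q).
$$

It is *strongly down-monotone* if these inequalities hold for all $\mathbf Q\preceq\mathbf P$ instead. For a randomized oracle, both sides of the second inequality are averaged over its randomness. For minimization, the definition is applied to the negative of the cost.

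**Theorem 1.1 (Informal; Hu and Ghuge, 2026; Zhuo and Nagarajan, 2026).** *Every strongly monotone problem can be learned from semi-bandit feedback, using one oracle call per round, with expected regret $O(G\sqrt{nT}\log^{3/2}(2nT))$.*

We keep the outer frame of the earlier proofs. The learner lowers, or *shades*, each empirical CDF by a confidence radius and gives the result to the oracle. With high probability the shaded distribution lies between $\mathbf D$ and a distribution $\mathbf U$ obtained by shading $\mathbf D$ itself. The difficulty is to show that no policy earns much more under $\mathbf U$ than under $\mathbf D$.

Shading removes the lowest quantiles and adds an atom at $1$, so the Kullback–Leibler divergence can be infinite in both directions. The earlier proofs work with the Hellinger distance between the laws of the policy's transcript. We avoid this by two changes.

The first is to prove only the one-sided comparison that regret requires. Write rewards as losses in $[0,1]$, with expectation $L$. We show that, for every $y\ge0$,

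$$
L(\sigma\mid\mathbf D)-y\,L(\sigma\mid\mathbf U)\le\Bigl((1-y)^2+\sum_i\pi_i^{\mathbf D}(\sigma)\,h_i\Bigr)^{1/2},
$$

where $h_i$ is an explicit integral measuring how much item $i$ is shaded. The extra parameter $y$ allows an induction on the tree, in which $y$ plays the role of a likelihood ratio. Since losses are nonnegative, we may discard the new atom, and we may reset $y$ to $1$ whenever it exceeds $1$. The reset makes the errors add rather than multiply, and the inductive step becomes the expansion of a square.

The second change is to use the radius $\sqrt{\gamma u(1-u)+\gamma^2}$ at CDF value $u$, in place of $\sqrt{2\gamma u(1-u)}+\gamma$. The two agree within a factor $\sqrt3$, but ours is $\frac12$-Lipschitz. This makes shading visibly monotone and gives both stochastic comparisons in one inequality. Hu and Ghuge's validity and composition lemmas, and their inversion of the Bernstein bound, are then unnecessary.

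### 1.3 Preliminaries

We write $z_+:=\max\{z,0\}$, and $\delta_1$ for the point mass at $1$. Logarithms are natural.

**Lemma 1.2 (Bernstein's inequality; see Boucheron, Lugosi and Massart, 2013, Chapter 2).** *If $\widehat u$ is the average of $m$ independent Bernoulli variables of mean $u$, then for every $z>0$,*

$$
\mathbb P(|\widehat u-u|>z)\le2\exp\Bigl(-\frac{mz^2}{2u(1-u)+2z/3}\Bigr).
$$

The *quantile function* of a distribution $P$ on $[0,1]$ is $q_P(u):=\min\{x\in[0,1]:F_P(x)\ge u\}$. For $u,x\in[0,1]$,

$$
q_P(u)\le x\iff u\le F_P(x). \tag{1}
$$

In particular, $q_P(Z)\sim P$ when $Z$ is uniform on $[0,1]$, whether or not $P$ has atoms.

### 1.4 Further Related Work

The closest works are Hu and Ghuge (2026) and Zhuo and Nagarajan (2026). Our algorithm is Hu and Ghuge's with a different radius, and the passage from stability to regret follows both papers. The step that charges errors to observation counts is from Agarwal, Ghuge and Nagarajan (2024). Optimism through stochastic dominance appears in Chen et al. (2016). Harada, Kawase and Sumita (2026) study semi-bandit learning beyond monotone problems.

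Strong monotonicity comes from work on auctions by Devanur, Huang and Psomas (2016). Guo, Huang and Zhang (2019) use Bernstein shading, a union bound to control the whole CDF, and a doubly shaded true distribution in the analysis. Guo et al. (2021) extend this method to all strongly monotone problems. Lemma 2.2 below is a version of their comparison for our radius.

Following a likelihood ratio step by step to compare two laws is a classical method; see Kabanov, Liptser and Shiryaev (1986). Our stability lemma is an elementary argument of this kind. It also resembles the chi-squared method of Dai, Hoang and Tessaro (2017), which assumes an absolute continuity that fails here.

## 2 Strongly Monotone Stochastic Optimization

We start with an exact oracle and a strongly up-monotone maximization problem. The following is Theorem 2.1 of Hu and Ghuge (2026), with an explicit constant.

**Theorem 2.1.** *Consider a strongly up-monotone maximization problem with $n$ items, objective range $G$, and an exact oracle. For every $T\ge1$ and every product distribution $\mathbf D$, Algorithm 1 satisfies*

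$$
\mathbb E[\mathrm{Reg}(T)]\le25\,G\sqrt{nT}\,\log^{3/2}(2nT).
$$

Section 2.1 places the shaded empirical distribution between the true distribution and a shaded copy of it. Section 2.2 bounds what a policy can gain from that copy, and sums the gains over the rounds.

### 2.1 Constructing Optimistic Distributions

A *distortion* is a nondecreasing Lipschitz map $\psi:[0,1]\to[0,1]$ with $\psi(0)=0$. We set $\psi'=0$ on the null set where the derivative does not exist. The *size* of $\psi$ is

$$
h(\psi):=1-\psi(1)+\int_0^1(1-\psi'(u))^2\,du.
$$

For a distribution $P$ on $[0,1]$, let $\psi[P]$ be the distribution on $[0,1]$ whose CDF is $\psi(F_P(x))$ for $0\le x<1$. By (1), it is the image of the measure $\psi'(u)\,du$ under $q_P$, plus a mass $1-\psi(1)$ at the point $1$. Dropping that mass gives, for every measurable $f\ge0$,

$$
\int f\,d\psi[P]\ \ge\ \int_0^1f(q_P(u))\,\psi'(u)\,du. \tag{2}
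$$

For $\gamma>0$, define

$$
w(u):=\sqrt{\gamma u(1-u)+\gamma^2},\qquad
\phi_\gamma(u):=(u-w(u))_+,\qquad
\psi_\gamma(u):=(u-2w(u))_+.
$$

Since $w\ge\gamma$ and $w'(u)=\gamma(1-2u)/(2w(u))$, we have $|w'|\le\frac12$. Hence $\phi_\gamma$ and $\psi_\gamma$ are distortions. The learner uses the first, and the analysis uses the second.

**Lemma 2.2 (Sandwich).** *Let $\widehat P$ be the empirical distribution of $m$ independent samples from $P$, and suppose $m\gamma\ge8$. With probability at least $1-2me^{-m\gamma/10}$,*

$$
P\preceq\phi_\gamma[\widehat P]\preceq\psi_\gamma[P].
$$

*Proof.* Write the samples as $q_P(Z_1),\dots,q_P(Z_m)$ with independent uniform $Z_j$, and let $B$ be the empirical CDF of the $Z_j$. By (1), $F_{\widehat P}=B\circ F_P$ on $[0,1]$.

Both $u(1-u)$ and $w(u)$ are at most $w(u)^2/\gamma$. For fixed $u$, Lemma 1.2 therefore gives

$$
\mathbb P\bigl(|B(u)-u|>\tfrac12w(u)\bigr)\le2e^{-3m\gamma/28}\le2e^{-m\gamma/10}.
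$$

Also $B(0)=0$ almost surely. So, with the stated probability, $|B(u)-u|\le\frac12w(u)$ at every multiple of $1/m$ in $[0,1]$. For any other $u$, the value $B(u)$ lies between its values at the two neighboring multiples. Using $|w'|\le\frac12$ and $w\ge8/m$, we get

$$
|B(u)-u|\le\frac12\Bigl(w(u)+\frac1{2m}\Bigr)+\frac1m\le\frac23\,w(u)
\qquad\text{for all }u\in[0,1].
$$

The map $g(u):=u-w(u)$ is $\frac32$-Lipschitz, so $|g(B(u))-g(u)|\le w(u)$. Equivalently,

$$
u-2w(u)\le g(B(u))\le u.
$$

Taking positive parts at $u=F_P(x)$ gives both comparisons. ∎

**Lemma 2.3 (Size of the shading).** *For every $\gamma>0$, we have $h(\psi_\gamma)\le7\gamma+2\gamma\log\bigl(1+\frac1{4\gamma}\bigr)$.*

*Proof.* We have $1-\psi_\gamma(1)\le2\gamma$. Since $0\le\psi_\gamma'\le2$, the points $u\le5\gamma$ contribute at most $5\gamma$ to the integral in $h$. For $u>5\gamma$ we have $u^2>4\gamma u+4\gamma^2\ge4w(u)^2$, so $1-\psi_\gamma'=2w'$ there. These points contribute at most

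$$
\int_0^14w'(u)^2\,du\le\int_0^1\frac{\gamma\,|1-2u|}{u(1-u)+\gamma}\,du=2\gamma\log\Bigl(1+\frac1{4\gamma}\Bigr). \qquad∎
$$

### 2.2 The Online Algorithm and Its Analysis

Put $\lambda:=\log(2nT)$ and $\gamma_m:=30\lambda/\max\{m,1\}$. Let $\widehat D_{i,m}$ be the empirical distribution of the first $m$ observations of item $i$, and let $N_i^t$ count its observations before round $t$. Define

$$
E_{i,0}:=\delta_1,\qquad E_{i,m}:=\phi_{\gamma_m}[\widehat D_{i,m}]\quad(m\ge1).
$$

> **Algorithm 1.** For $t=1,\dots,T$:
> 1. Form $\mathbf E^t:=\prod_iE_{i,N_i^t}$.
> 2. Run $\sigma^t:=\mathcal O(\mathbf E^t)$ and record the probed values.

Each $E_{i,m}$ is supported on the observed values and the point $1$. It is computed by sorting those values and evaluating $\phi_{\gamma_m}$ at multiples of $1/m$. The algorithm is thus oracle-efficient, and it needs no initialization rounds.

The analysis rests on the next lemma. We derive the theorem from it first, and give its proof at the end of the subsection.

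**Lemma 2.4 (One-sided stability).** *Let $\psi_1,\dots,\psi_n$ be arbitrary distortions, and let $\mathbf U:=\prod_i\psi_i[D_i]$. Every policy $\sigma$ satisfies*

$$
R(\sigma\mid\mathbf U)-R(\sigma\mid\mathbf D)\le G\Bigl(\sum_{i=1}^n\pi_i^{\mathbf D}(\sigma)\,h(\psi_i)\Bigr)^{1/2}.
$$

*Proof of Theorem 2.1.* A single round costs at most $G$, so we may assume $T\ge2$. Then $\lambda\ge1$. Put $U_{i,m}:=\psi_{\gamma_m}[D_i]$ and $\mathbf U^t:=\prod_iU_{i,N_i^t}$.

Each probe is chosen before its value is seen. We may therefore draw $T$ independent samples of every item in advance and reveal them in order, without changing the law of the interaction. Apply Lemma 2.2 to the first $m$ samples of item $i$, for all $i\in[n]$ and $m\in[T]$. The total failure probability is at most $2nT^2e^{-3\lambda}\le1/T$. For $m=0$ we have $D_i\preceq E_{i,0}=U_{i,0}=\delta_1$, because $\gamma_0\ge1$. Thus the event

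$$
\mathcal G_t:=\{\mathbf D\preceq\mathbf E^t\preceq\mathbf U^t\}
$$

fails with probability at most $1/T$. On $\mathcal G_t$, Definition 1.1 gives

$$
\mathrm{OPT}(\mathbf D)\le\mathrm{OPT}(\mathbf E^t)=R(\sigma^t\mid\mathbf E^t)\le R(\sigma^t\mid\mathbf U^t).
$$

Put $a_m:=h(\psi_{\gamma_m})$ and $A_t:=\sum_i\pi_i^{\mathbf D}(\sigma^t)\,a_{N_i^t}$. By Lemma 2.4, round $t$ costs at most $G\sqrt{A_t}$ on $\mathcal G_t$. Otherwise it costs at most $G$. Summing and applying Cauchy–Schwarz,

$$
\mathbb E[\mathrm{Reg}(T)]\le G+G\sum_{t=1}^T\mathbb E\sqrt{A_t}\le G+G\Bigl(T\sum_{t=1}^T\mathbb E[A_t]\Bigr)^{1/2}. \tag{3}
$$

Given the past and $\sigma^t$, item $i$ is probed in round $t$ with probability $\pi_i^{\mathbf D}(\sigma^t)$. Each probe raises its count by one. Hence

$$
\sum_{t=1}^T\mathbb E[A_t]=\mathbb E\sum_{i=1}^n\sum_{t=1}^T\mathbf 1\{i\text{ is probed in round }t\}\,a_{N_i^t}\le n\sum_{m=0}^{T-1}a_m.
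$$

For $m<T$ we have $1+1/(4\gamma_m)\le2nT$, so Lemma 2.3 gives $a_m\le9\lambda\gamma_m$. Therefore

$$
\sum_{m=0}^{T-1}a_m\le270\lambda^2(2+\log T)\le540\lambda^3.
$$

Substituting in (3) proves the theorem, since $1+\sqrt{540}<25$. ∎

*Proof of Lemma 2.4.* Give a leaf with reward $r$ the loss $(r_{\max}-r)/G\in[0,1]$. For any decision tree $\tau$ with losses in $[0,1]$, feasible or not, let $L(\tau\mid\mathbf P)$ be its expected loss, and put $A(\tau):=\sum_i\pi_i^{\mathbf D}(\tau)\,h(\psi_i)$. We claim that

$$
L(\tau\mid\mathbf D)-y\,L(\tau\mid\mathbf U)\le\sqrt{(1-y)^2+A(\tau)}\qquad\text{for all }y\ge0. \tag{4}
$$

The lemma is the case $\tau=\sigma$, $y=1$.

For a given tree, it suffices to check (4) for $y\le1$. Indeed, as $y$ increases beyond $1$, the left side cannot increase and the right side cannot decrease.

We induct on the depth of $\tau$, which is at most $n$. Fix $y\in[0,1]$. If $\tau$ is a leaf, the left side of (4) is at most $1-y$, as required.

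Otherwise the root probes some item $i$. Let $\tau_u$ be the subtree entered on seeing the value $q_{D_i}(u)$. No subtree probes $i$ again, so independence and (2) give

$$
\begin{aligned}
L(\tau\mid\mathbf D)&=\int_0^1L(\tau_u\mid\mathbf D)\,du,\\
L(\tau\mid\mathbf U)&\ge\int_0^1L(\tau_u\mid\mathbf U)\,\psi_i'(u)\,du,\\
A(\tau)&=h(\psi_i)+\int_0^1A(\tau_u)\,du.
\end{aligned}
$$

Apply the induction hypothesis to $\tau_u$ with parameter $y\psi_i'(u)\ge0$, and integrate over $u$. By concavity of the square root,

$$
L(\tau\mid\mathbf D)-y\,L(\tau\mid\mathbf U)\le\Bigl(\int_0^1(1-y\psi_i')^2\,du+\int_0^1A(\tau_u)\,du\Bigr)^{1/2}. \tag{5}
$$

Now write $1-y\psi_i'=(1-y)+y(1-\psi_i')$ and expand. Since $0\le y\le1$,

$$
\begin{aligned}
\int_0^1(1-y\psi_i')^2\,du
&=(1-y)^2+2y(1-y)\bigl(1-\psi_i(1)\bigr)+y^2\int_0^1(1-\psi_i')^2\,du\\
&\le(1-y)^2+h(\psi_i).
\end{aligned}
$$

Substituting in (5) gives (4). ∎

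**Remark 2.5.** Lemmas 2.3 and 2.4 also replace the Hellinger arguments for Hu and Ghuge's unmodified algorithm. Since $\sqrt{2\gamma u(1-u)}+\gamma\le2w(u)$, their auxiliary marginal with parameter $\gamma$ is dominated by $\psi_\gamma[D_i]$. The stochastic comparisons in their Theorem 2.3 can then stand in for Lemma 2.2, and only the constants change.

### 2.3 Approximate Oracles, Down-Monotonicity, and Minimization

For a nonnegative objective, a possibly randomized oracle is an *$\alpha$-approximation* if, on each input $\mathbf P$, its policy has expected reward at least $\alpha\,\mathrm{OPT}(\mathbf P)$ under $\mathbf P$, where $0<\alpha\le1$. For minimization, its expected cost must be at most $\alpha\,\mathrm{OPT}(\mathbf P)$, where $\alpha\ge1$. These expectations include the oracle's randomness, which is fresh in each call. When $\alpha=1$, the objective may have either sign.

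The *$\alpha$-regret* is the total amount by which the learner's policies are worse than $\alpha\,\mathrm{OPT}(\mathbf D)$. The next theorem gives the rates of Hu and Ghuge's Theorems 2.7–2.9.

**Theorem 2.6.** *Consider a maximization or minimization problem that is strongly up- or down-monotone with respect to a possibly randomized $\alpha$-approximation oracle. Algorithm 1, applied to the values $1-X_i$ in the down-monotone case, has expected $\alpha$-regret at most $25\,G\sqrt{nT}\log^{3/2}(2nT)$.*

*Proof.* The substitution $x\mapsto1-x$ reverses $\preceq$, and negating a cost turns it into a reward. So we may assume that the problem is a strongly up-monotone maximization problem, with rewards of either sign. In all cases $\alpha>0$, the $\alpha$-regret is $\sum_t(\alpha\,\mathrm{OPT}(\mathbf D)-R(\sigma^t\mid\mathbf D))$, and

$$
\mathbb E[R(\mathcal O(\mathbf P)\mid\mathbf P)]\ge\alpha\,\mathrm{OPT}(\mathbf P)\qquad\text{for every }\mathbf P. \tag{6}
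$$

Let $\mathbb E_t$ denote expectation given the history before the oracle call in round $t$. This history determines $\mathbf E^t$, $\mathbf U^t$ and $\mathcal G_t$. On $\mathcal G_t$, Definition 1.1 and (6) give

$$
\alpha\,\mathrm{OPT}(\mathbf D)\le\alpha\,\mathrm{OPT}(\mathbf E^t)\le\mathbb E_t[R(\sigma^t\mid\mathbf E^t)]\le\mathbb E_t[R(\sigma^t\mid\mathbf U^t)].
$$

By Lemma 2.4, the conditional expected $\alpha$-regret of the round is then at most $G\,\mathbb E_t\sqrt{A_t}$. Outside $\mathcal G_t$ it is at most $G$, because (6) implies $\alpha\,\mathrm{OPT}(\mathbf D)\le r_{\max}$. Thus (3) holds for the $\alpha$-regret, and the rest of the proof of Theorem 2.1 applies as written. ∎

## 3 Concluding Remarks

The regret theorem for strongly monotone problems follows from a binomial tail bound, one integral, and an induction on decision trees. Our stability lemma is narrower than the two-sided Hellinger lemma of the earlier papers, but it supplies everything the regret analysis uses. We have not revisited Hu and Ghuge's lower bounds or their separate $\widetilde O(n^{3/4}\sqrt T)$ theorem for weakly monotone problems.

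We leave two questions. First, does that theorem have a comparably short proof? Second, as Hu and Ghuge ask, can the logarithms in Theorem 2.1 be removed? In our proof, the union bound, the integral in Lemma 2.3, and the harmonic sum over observation counts each cost a factor $\sqrt{\log(2nT)}$.
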